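# A Doubly Exponential Threshold for Uniform Convergence of Interpolators in Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Bai and Mei (2021) found that in the ReLU random feature model with noisy labels, the worst test error among low-norm interpolators stays bounded as the sample size $n$ grows. Their analysis sends the dimension $d$ to infinity first. We determine how large $n$ can be, relative to $d$, before this stops being true. At infinite width, and for every $n$ superpolynomial in $d$, we prove that the minimum norm interpolator is consistent and that classical uniform convergence is vacuous. Uniform convergence over interpolators has a sharp threshold at
$$\log\log n=d\log(e/2).$$
Below it, the worst interpolator with $\alpha$ times the minimal squared norm has asymptotic test error exactly $\alpha$ times the noise variance. Above it, this error diverges for every $\alpha>1$. The constant $e/2$ comes from the uncertainty principle. No Gaussian equivalence is assumed.

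## 1. Introduction

Predictors that fit their training data exactly can generalize even when classical uniform convergence bounds are vacuous (Nagarajan and Kolter, 2019). Zhou et al. (2020) proposed to repair these bounds by taking the supremum over interpolators only. Yang, Bai and Mei (2021) examined the proposal in the random feature model, comparing three quantities:

- $U$: the largest generalization gap in a norm ball slightly larger than interpolation requires.
- $T$: the largest test error of an interpolator in that ball.
- $R$: the test error of the minimum norm interpolator.

They let $d\to\infty$ with $n/d$ fixed, and then let the width and $n/d$ grow. For ReLU features and noise variance $\tau^2$, their formulas indicate that $U$ diverges, $R$ tends to $\tau^2$, and $T$ levels off at a constant.

The order of limits matters. In a fixed dimension, a large sample leaves holes much wider than its typical spacing, and the data do not constrain an interpolator inside a hole. This suggests the following question.

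> **Question**: In dimension $d$, how many samples does it take for uniform convergence over interpolators to stop working?

We answer it for the infinite-width ReLU model, allowing $n$ to grow at any superpolynomial rate.

1. **Below the Threshold:** If $\log\log n\le d\log(e/2)-d^{2/3}$, then $T\to\alpha\tau^2$, where $\alpha$ is the ratio of the squared radius to the minimal squared norm. The bound therefore certifies consistency as $\alpha\downarrow1$.

2. **Above the Threshold:** If $\log\log n\ge d\log(e/2)+d^{2/3}$, then $T$ exceeds every power of $d$, for every $\alpha>1$.

3. **No Threshold for the Risk:** On both sides, $R\to\tau^2$ and $U\to\infty$. The learner is unaffected by the transition, while the gap $T-R$ goes from arbitrarily small to unbounded.

### 1.1 Related work

**Uniform convergence of interpolators.** Zhou et al. (2020) obtained the value $\alpha\tau^2$ in a linear model with junk features, and introduced the restricted eigenvalue used below. Koehler et al. (2021) proved a bound with leading constant one for Gaussian features with any covariance. They left open whether the gap found by Yang et al. closes as $\alpha\downarrow1$. For superpolynomial $n$, we show that it closes below the threshold and not above it.

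**Kernel interpolation.** Interpolation with Sobolev-type kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). It can be consistent when $n$ is polynomial in $d$ (Ghorbani et al., 2021; Barzilai and Shamir, 2024). Mallinar et al. (2022) predict, non-rigorously, an excess risk of order $1/d$ for related kernels. Our result on $R$ agrees with that prediction.

**Approximation from random points.** General worst-case bounds for independent samples pay a logarithmic oversampling factor (Krieg and Ullrich, 2021). Krieg and Sonnleitner (2024) show that for $L^2$-Sobolev spaces in fixed dimension the largest hole forces this factor, and they ask how their constants depend on $d$. For the ReLU kernel, we show that the logarithm comes with a prefactor $(2/e)^{d+o(d)}$, and that the base $2/e$ is optimal. We know of no earlier result that locates the crossover between the two regimes.

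**Techniques.** We use Beckner's (1993) sharp Sobolev inequality, Tropp's (2025) comparison theorem, and the intrinsic freeness bound of Bandeira et al. (2023). Localization in the largest hole is familiar from Poissonian obstacles (Sznitman, 1998), and our partition of unity follows the IMS method (Cycon et al., 1987). Lemma 2 adapts a standard kernel domination argument (Wendland, 2005, Chapter 12). The recursion in Lemma 4 resembles those of Sollich and Halees (2002) and Chen et al. (2025).

## 2. Problem formulation

### 2.1 Model setup

Let $\mu$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^d$, and put $m=d-1$. We observe
$$y_i=f_d(x_i)+\varepsilon_i,\qquad x_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,\tau^2),\qquad i\le n,$$
with all $x_i$ and $\varepsilon_i$ independent. Yang et al. use the covariates $\sqrt d\,x_i$.

The random feature model consists of the functions $\sum_{j\le N}a_j\sigma(\sqrt d\langle w_j,x\rangle)$, with independent $w_j\sim\mu$ and squared norm $N\|a\|_2^2$. We study its infinite-width limit, the reproducing kernel Hilbert space $\mathcal H$ of
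$$H(x,x')=\mathbb E_{w\sim\mu}\big[\sigma(\sqrt d\langle w,x\rangle)\,\sigma(\sqrt d\langle w,x'\rangle)\big].$$

**Minimum norm interpolator.** The test error of $f$ is $R(f)=\tau^2+\|f-f_d\|_2^2$, where $\|\cdot\|_p$ is the $L^p(\mu)$ norm. The training error is $\widehat R_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$. Let $\hat f$ be the interpolator of least $\mathcal H$-norm, and let $R=R(\hat f)$.

**Uniform convergence bounds.** For $\alpha>1$, define
$$U^{(\alpha)}=\sup_{\|f\|_{\mathcal H}^2\le\alpha\|\hat f\|_{\mathcal H}^2}\big(R(f)-\widehat R_n(f)\big),\qquad T^{(\alpha)}=\sup_{\|f\|_{\mathcal H}^2\le\alpha\|\hat f\|_{\mathcal H}^2,\ \widehat R_n(f)=0}R(f).$$

### 2.2 High dimensional regime

We let $d\to\infty$ with $\log n/\log d\to\infty$. Let $B_\ell$ be the dimension of the spherical harmonics of degree $\ell$, and let $\lambda_\ell$ be the eigenvalue of $H$ on them. Set
$$D_\ell=\sum_{j\le\ell}B_j,\qquad t_\ell=\sum_{j>\ell}B_j\lambda_j,$$
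$$k=\min\{\ell:D_\ell\ge n\},\qquad t=t_k,\qquad \kappa=t/n.$$
Thus $k$ is the degree that $n$ samples can resolve, and $t$ is the trace of the kernel beyond that degree.

The symbols $\sim$ and $\asymp$ mean that a ratio tends to one, or stays between two positive constants. "With high probability" means with probability tending to one.

## 3. Asymptotic laws and separations

We describe the results here and state them formally in Section 4.

### 3.1 Norm of the minimum norm interpolator

With $c_\star=(3\sqrt2\,\pi^{3/2})^{-1}$, we have
$$t\sim c_\star\Big(\frac{d}{k(k+d)}\Big)^{3/2},\qquad\text{and}\qquad t\sim c_\star e^3d^{-3/2}n^{-3/m}\ \text{ if }\ \frac{\log n}{d}\to\infty.\tag{1}$$
The normalized squared norm $\|\hat f\|_{\mathcal H}^2/d$ is asymptotic to $\tau^2n/(dt)$ with noise, and is bounded without noise. The linear growth in $n/d$ found by Yang et al. thus acquires the slowly growing factor $1/t$.

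### 3.2 Kernel regime with noisy data

| | $R$ | $T^{(\alpha)}$ | $U^{(\alpha)}$ |
|---|---|---|---|
| below the threshold | $\tau^2$ | $\alpha\tau^2$ | $\infty$ |
| above the threshold | $\tau^2$ | $\infty$ | $\infty$ |

The following heuristic explains the constant. Counting dimensions gives $n\approx(ek/d)^d$. By the uncertainty principle, a polynomial of degree $k$ can concentrate on a cap of radius $d/(2k)$, but not on a smaller one. Such a cap contains on average
$$n\,(d/2k)^d\approx(e/2)^d$$
sample points. The largest empty cap has measure about $(\log n)/n$. It can therefore hide a polynomial of degree below $k$ once $\log n$ exceeds $(e/2)^d$.

Most of the proof goes into showing that no other irregularity of the sample causes an earlier failure.

### 3.3 Kernel regime with noiseless data

Below the threshold, $T^{(\alpha)}\sim4(\alpha-1)\|f_d\|_2^2\,dt/n$. This extends the $d/n$ law of Yang et al. Above the threshold, $T^{(\alpha)}$ exceeds this value by a superpolynomial factor in $d$.

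### 3.4 Finite-width regime

For fixed $n$ and $d$, the width-$N$ kernel converges uniformly to $H$ almost surely, and the Gram matrix of $H$ is almost surely invertible. Hence $R$, the minimal norm, and the quantity $\Lambda$ of Section 4.2 converge as $N\to\infty$. Proposition 1 holds for any kernel. Our conclusions on $R$ and $T^{(\alpha)}$ therefore hold at finite width when $N$ grows fast enough. We do not quantify the required rate.

## 4. Main theorem

### 4.1 Modeling assumptions

**Assumption 1** (Target and activation). The target is $f_d(x)=\sqrt d\langle\beta,x\rangle$ with $\|\beta\|_2=F>0$. The activation is $\sigma(u)=\max(u,0)-c_0$. The numbers $F$, $\tau$ and $c_0$ are fixed.

This covers both activations plotted by Yang et al., namely $c_0=0$ and $c_0=1/\sqrt{2\pi}$.

**Assumption 2** (Superpolynomial sample size). As $d\to\infty$, $\log n/\log d\to\infty$.

Both assumptions are in force from now on.

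### 4.2 From the constrained problem to a restricted eigenvalue

Define
$$\Lambda=\sup\big\{\|h\|_2^2:\ \|h\|_{\mathcal H}\le1,\ h(x_1)=\dots=h(x_n)=0\big\}.$$
The following reduction is due to Zhou et al. (2020).

**Proposition 1.** $\Big|\sqrt{T^{(\alpha)}-\tau^2}-\sqrt{(\alpha-1)\Lambda}\,\|\hat f\|_{\mathcal H}\Big|\le\sqrt{R-\tau^2}$.

*Proof.* The interpolators are the functions $\hat f+h$ with $h$ vanishing on the sample. Such an $h$ is orthogonal to $\hat f$ in $\mathcal H$, so the norm constraint reads $\|h\|_{\mathcal H}^2\le(\alpha-1)\|\hat f\|_{\mathcal H}^2$. Apply the triangle inequality in $L^2$. ∎

### 4.3 Asymptotics of $R$, $\Lambda$ and $T$

**Proposition 2.** We have $R=\tau^2+o_{\mathbb P}(1)$. If $\tau>0$, then $\kappa\|\hat f\|_{\mathcal H}^2=\tau^2+o_{\mathbb P}(1)$. If $\tau=0$, then $\|\hat f-f_d\|_{\mathcal H}=o_{\mathbb P}(1)$.

Put
$$V=(e/2)^d\exp(-d^{2/3}),\qquad L=\lceil(\log n)/V\rceil.$$

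**Proposition 3.** $\Lambda\le(1+o_{\mathbb P}(1))\,L^{1+3/m}\kappa$.

**Proposition 4.** We have $\Lambda\ge(1-o_{\mathbb P}(1))\kappa$. Suppose in addition that
$$\log\log n\ge d\log(e/2)+\delta d\quad\text{for some }\delta=\delta_d\in[d^{-1/3},1].\tag{2}$$
Then $\Lambda\ge\exp(10^{-4}\delta^2d)\,\kappa$ with high probability.

These propositions combine to give the main result.

**Theorem 1.** Fix $\alpha>1$ and $\tau>0$. Then $R=\tau^2+o_{\mathbb P}(1)$, and $U^{(\alpha)}\ge\sqrt n/d^4$ with high probability. Moreover, for an absolute constant $c>0$:

(a) If $\log\log n\le d\log(e/2)-d^{2/3}$, then $T^{(\alpha)}=\alpha\tau^2+o_{\mathbb P}(1)$.

(b) If (2) holds, then $T^{(\alpha)}\ge e^{c\delta^2d}$ with high probability.

(c) In all cases, $T^{(\alpha)}-\tau^2\le(1+o_{\mathbb P}(1))(\alpha-1)\tau^2L^{1+3/m}$.

If instead $\tau=0$, then $T^{(\alpha)}/(d\kappa)$ tends to $4(\alpha-1)F^2$ in probability in case (a), and is at least $e^{c\delta^2d}$ with high probability in case (b).

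The proofs are in Appendices A–E. The standard facts and cited results (F1)–(F9) are stated in Appendix F.

## 5. Discussions

**Relationship with Gaussian features.** Split the spectrum just below degree $k$. The Gaussian-feature bound of Koehler et al. (2021), evaluated at our radius, then gives $\alpha\tau^2+o(1)$ for every superpolynomial $n$. Theorem 1 shows that this prediction is correct for ReLU features up to a doubly exponential sample size, and false afterwards.

**Classical versus modified uniform convergence.** Restricting the supremum to interpolators postpones the failure of uniform convergence far beyond any practical sample size. It does not remove the failure, even along sequences where the learner is consistent.

**What remains open.** We have not optimized the window $d^{2/3}$. When $\log\log n=d\log(e/2)+\delta d$ with fixed $\delta\in(0,1]$, our bounds place $d^{-1}\log T^{(\alpha)}$ between $c\delta^2$ and $\delta+o(1)$ in the noisy case. We do not determine its limit. We expect the same threshold for other kernels of finite smoothness, but have not proved this.

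## A. Properties of the kernel

Throughout, $d$ is sufficiently large, and the constants $c,C$ do not depend on $d$, $n$ or any degree. We write $\mathcal P_\ell$ for the polynomials of degree at most $\ell$ on $S$, and $f_\ell$ for the degree-$\ell$ component of $f$. Thus $\|f\|_{\mathcal H}^2=\sum_{\lambda_\ell>0}\|f_\ell\|_2^2/\lambda_\ell$. The even part of $H$ is $H^{\rm ev}$.

We use the metric $\operatorname{dist}(x,z)=(1-\langle x,z\rangle^2)^{1/2}$ on antipodal pairs. It satisfies $\operatorname{dist}(x,z)\le|x\pm z|$. Its balls $\operatorname{Cap}(z,\rho)$ are called caps.

Let $k_-$ be the largest $\ell$ with $D_\ell\le n/d$. Let $k_+$ be the smallest even $\ell$ with $D_\ell\ge d^{100}n$. Put $\eta=d^{-100}$.

**Lemma 1** (Spectrum).

(a) We have $cd^{-2}\le\lambda_0\le C$, $\lambda_1=1/(4d)$, and $\lambda_\ell=0$ for odd $\ell\ge3$. For even $\ell\ge2$,
$$\frac{\lambda_{\ell+2}}{\lambda_\ell}=\Big(\frac{\ell-1}{\ell+d+1}\Big)^2,\qquad D_\ell\lambda_\ell\asymp t_\ell\Big(\frac1\ell+\frac1d\Big).\tag{3}$$

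(b) For $\ell\ge1$, $t_\ell\asymp(d/(\ell(\ell+d)))^{3/2}$. Formula (1) holds, and $t\le n^{-3/m}$.

(c) We have $k\to\infty$, $k_\pm\sim k$, $t_{k_\pm}\sim t$, $D_{k_+}\le d^{103}n$, and $\lambda_{k_+}\le\eta\,t_{k_+}/n$.

*Proof.* By the Funk–Hecke formula, $\lambda_\ell$ is the square of the $\ell$-th Gegenbauer coefficient of $\sigma(\sqrt d\,\cdot)$. Write $\max(u,0)=u/2+|u|/2$. The first term gives the odd eigenvalues. For the second, (F2) gives
$$\lambda_0=\Big(\frac{1+1/(4d)+O(d^{-2})}{\sqrt{2\pi}}-c_0\Big)^2,\qquad \lambda_\ell=\frac d{16\pi^2}\bigg(\frac{\Gamma(\frac d2)\Gamma(\frac{\ell-1}2)}{\Gamma(\frac{\ell+d+1}2)}\bigg)^2$$
for even $\ell\ge2$. By (F1), the duplication formula, and $\Gamma(z+a)/\Gamma(z)\sim z^a$,
$$B_\ell\lambda_\ell\asymp d^{3/2}(2\ell+d)\big(\ell(\ell+d)\big)^{-5/2},$$
with ratio tending to $3c_\star$ as $\ell,d\to\infty$. Summing over even degrees gives the estimate of $t_\ell$, with ratio tending to $c_\star$. Since $D_\ell/B_\ell\asymp1+\ell/d$, part (a) follows.

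The bound $D_k\le(d+1)^k$ shows that $k\to\infty$. Also $(k-1)^m/m!\le n\le2(k+m)^m/m!$. This gives (1) and $tn^{3/m}\le C(1/k+1/d)^{3/2}\le1$.

Fix $\epsilon\in(0,1)$. By (F1), between degrees $k$ and $(1\pm\epsilon)k$ the quantity $\log D_\ell$ changes by at least $(\epsilon k-2)\log(1+d/(3k))$. This is much larger than $\log d$. Hence $k_\pm\sim k$ and $t_{k_\pm}\sim t$. The last two claims follow from $D_{\ell+1}\le(d+1)D_\ell$ and (3). ∎

Let $G=t_{k_+}^{-1}\sum_{\ell>k_+}\lambda_\ell B_\ell Q_\ell$ be the normalized high-degree part of $H$, with $Q_\ell$ as in (F2). By Lemma 1,
$$G(x,x)=1,\qquad\|G\|_{L^2\to L^2}\le\eta/n,\qquad\int G(x,y)^2\,d\mu(y)\le\eta/n.\tag{4}$$

The next lemma interpolates arbitrary values by narrow spikes. Put $r_0=n^{-1/m}$. For points $x_i$ that are distinct up to sign, define
$$r_i=\min\Big(r_0,\ \min_{j\ne i}\operatorname{dist}(x_i,x_j)\Big),\qquad\omega_i=(r_0/r_i)^3.$$

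**Lemma 2** (Spikes). For any values $v_i$, there is an even $h\in\mathcal H$ with $h(x_i)=v_i$ and
$$\|h\|_2^2+\kappa\|h\|_{\mathcal H}^2\le\frac{d^4}n\sum_i\omega_iv_i^2.$$
If there are at most $n+1$ points, drawn independently with $\mu$-density at most $2$, then $\mathbb E[\omega_i^8\mid x_i]\le2$.

*Proof.* On $\mathbb R^d$, let $\varphi(x)=(1-4|x|^2)_+^2$ and $\psi=\varphi*\varphi/\int\varphi^2$. Then $\psi$ vanishes for $|x|\ge1$. It is the characteristic function of a rotation-invariant vector $\xi$.

With $w=1-4|x|^2$, we have $|\Delta\varphi|\le C(dw+1)$ on the support of $\varphi$. The mean of $w^j$ on that support is of order $d^{-j}$ for $j\le4$. Hence
$$\mathbb E|\xi|^4=\frac{\int(\Delta\varphi)^2}{\int\varphi^2}\le Cd^4.$$
The density of $\xi$ is at most $(2\pi)^{-d}$ times the volume of the unit ball. On the ball of radius $2\sqrt d$, it is therefore below the density of $\zeta\sim\mathcal N(0,I_d)$. Treating $\rho\le2\sqrt d$ and $\rho>2\sqrt d$ separately, we get
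$$\mathbb E\big[|\xi|^3\mathbf 1_{|\xi|\le\rho}\big]\le Cd^{3/2}\,\mathbb E\big[|\zeta|^3\mathbf 1_{|\zeta|\le\rho}\big]\quad\text{for all }\rho.$$

The spectral measure of $\int_0^1\psi(x/r)r^2dr$ is rotation invariant, with radial density $\rho^{-4}\mathbb E[|\xi|^3\mathbf 1_{|\xi|\le\rho}]$. The same holds for the Gaussian with $\zeta$ in place of $\xi$. Consequently, as positive semidefinite kernels on $S$,
$$\Psi(x,y):=\int_0^{r_0}\sum_\pm\psi\Big(\frac{x\pm y}r\Big)r^2dr\ \preceq\ Cd^{3/2}\int_0^1\sum_\pm e^{-|x\pm y|^2/2r^2}r^2dr.$$
With $u=\langle x,y\rangle$, the last integral equals
$$\sum_{j\text{ even}}\frac{u^j}{j!}\int_1^\infty e^{-s}s^{j-5/2}ds,$$
whose coefficients are at most $C(1+j)^{-5/2}$. When $c_0=0$, we have $H^{\rm ev}=(\sqrt{1-u^2}+u\arcsin u)/(2\pi)$, whose even coefficients are at least $c(1+j)^{-5/2}$. Changing $c_0$ affects only $\lambda_0$, which stays above $cd^{-2}$. Thus $\Psi\preceq Cd^{7/2}H^{\rm ev}$.

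For each $r\le r_0$, the matrix with entries $\sum_\pm\psi((x_i\pm x_j)/r)$ is positive semidefinite with unit diagonal. Its $i$-th row vanishes off the diagonal when $r\le r_i$. So it dominates $\operatorname{diag}(\mathbf 1_{r\le r_i})$, and the Gram matrix of $\Psi$ dominates $\operatorname{diag}(r_i^3/3)$.

Let $h$ be the minimum norm interpolant for the kernel $\Psi$. Then $r_0^3\|h\|_\Psi^2\le3\sum_i\omega_iv_i^2$ and $\|h\|_{\mathcal H}^2\le Cd^{7/2}\|h\|_\Psi^2$. The Schur test and (F3) give $\|\Psi\|_{L^2\to L^2}\le r_0^3/n$, so $\|h\|_2^2\le r_0^3\|h\|_\Psi^2/n$. Since $t\le r_0^3$, the first claim follows.

For the second claim, (F3) gives $\mathbb P(\omega_i>s\mid x_i)\le2s^{-m/3}$ for $s\ge1$. ∎

## B. Proof of Proposition 2

**Lemma 3.** Let $K$ be the Gram matrix of $H$ or $H^{\rm ev}$ at $n'\in\{n,n+1\}$ independent uniform points. Then $\mathbb E\operatorname{tr}(tK^{-1}-I)_+^4=o(n)$.

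*Proof.* Lemma 2 gives $tK^{-1}\preceq d^4\operatorname{diag}(\omega_i)$. Hence $\mathbb E\operatorname{tr}(tK^{-1})^8\le2d^{32}n'$.

The Gram matrix $\mathbf G$ of $G$ satisfies $K\succeq t_{k_+}\mathbf G$, and $\mathbb E\|\mathbf G-I\|_F^2\le\eta n'$ by (4). So the expected number of eigenvalues of $K$ below $(1-1/d)t_{k_+}$ is at most $d^2\eta n'$. By Cauchy–Schwarz, these eigenvalues contribute at most $(2d^{34}\eta)^{1/2}n'$. Each remaining eigenvalue contributes $o(1)$ uniformly, because $t_{k_+}\sim t$. ∎

Let $C_j$ be the reproducing kernel of the subspace of $\mathcal H$ vanishing at $x_1,\dots,x_j$. By rotation invariance, $p_j=\mathbb EC_j(x,x)$ does not depend on $x$. It is nonincreasing in $j$, and $p_0\le C$.

**Lemma 4.** We have $\|\mathbb EC_n\|_{L^2\to L^2}\le p_0/n$ and $p_{\lfloor n/4\rfloor}\le(1+o(1))t$.

*Proof.* The operator $\mathbb EC_j$ acts on degree $\ell$ as a scalar $\bar c_j\in[0,\lambda_\ell]$. Adding a point $x$ subtracts $C_j(\cdot,x)C_j(x,\cdot)/C_j(x,x)$ from $C_j$. For a harmonic $Y$ of degree $\ell$ with $\|Y\|_2=1$, Cauchy–Schwarz gives
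$$\bar c_j-\bar c_{j+1}=\mathbb E\int\frac{(C_jY)(x)^2}{C_j(x,x)}\,d\mu\ \ge\ \frac{\big(\mathbb E\int Y\,C_jY\,d\mu\big)^2}{\mathbb E\int Y(x)^2C_j(x,x)\,d\mu}=\frac{\bar c_j^2}{p_j}.$$
Hence $1/\bar c_{j+1}\ge1/\bar c_j+1/p_j$, and so $\bar c_{j+b}\le p_j/b$. This proves the first claim. Summing over degrees also gives
$$p_{j+b}\le(D_\ell/b)\,p_j+t_\ell\quad\text{for all }j,b,\ell.$$

Let $\ell_i=\lfloor2^{-i}k_-\rfloor$ for $0\le i\le i_*$, where $\ell_{i_*}=1$. Apply the last inequality in the order $i=i_*,\dots,0$, with $\ell=\ell_i$ and $b=\lceil\sqrt d\rceil D_{\ell_i}$. By (F1), $D_{\ell_{i+1}}\le D_{\ell_i}/2$, so this uses $O(n/\sqrt d)$ points. Lemma 1(b) gives $t_{\ell_i}\le C8^it_{k_-}$ and $p_0\le Ct_1$. The resulting bound is $t_{k_-}\big(1+C\sum_{i\ge1}(8/\sqrt d)^i\big)\sim t$. ∎

We now prove the proposition. Let $K$ be the Gram matrix of $H$ at the sample.

**Bias.** Let $e$ be $f_d$ minus its minimum norm interpolant. Since $f_d$ is an eigenfunction of $H$, Lemma 4 gives
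$$\mathbb E\|e\|_{\mathcal H}^2=\lambda_1^{-2}\langle f_d,(\mathbb EC_n)f_d\rangle_{L^2}\le Cd^2/n\to0.$$
Also $\|e\|_2^2\le p_0\|e\|_{\mathcal H}^2$. This settles the case $\tau=0$.

**Variance.** Let $x_0$ be an independent test point, and let $w=K^{-1}(H(x_i,x_0))_{i\le n}$. Then
$$\mathbb ER-\tau^2=\mathbb E\|e\|_2^2+\tau^2\,\mathbb E|w|^2.$$
Let $\tilde K$ be the Gram matrix of $x_0,\dots,x_n$. Block inversion gives $(1,-w)=C_n(x_0,x_0)\tilde K^{-1}e_0$, where $e_0$ is the coordinate vector of $x_0$. By Cauchy–Schwarz and exchangeability,
$$1+\mathbb E|w|^2\le\big(\mathbb EC_n(x_0,x_0)^4\big)^{1/2}\Big(\frac{\mathbb E\operatorname{tr}\tilde K^{-4}}{n+1}\Big)^{1/2}.$$
Take four disjoint blocks of $\lfloor n/4\rfloor$ sample points. The value $C_n(x_0,x_0)$ is at most the corresponding value for each block, and these four values are independent given $x_0$. Thus $\mathbb EC_n(x_0,x_0)^4\le p_{\lfloor n/4\rfloor}^4$. Lemmas 3 and 4 now give $\mathbb E|w|^2\to0$. Since $R\ge\tau^2$, we conclude that $R\to\tau^2$ in probability.

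**Norm.** By Jensen's inequality,
$$n^{-1}\mathbb E\operatorname{tr}(tK^{-1})=t\,\mathbb E\big[1/C_{n-1}(x_n,x_n)\big]\ge t/p_{n-1}\ge1-o(1).$$
Together with Lemma 3, this yields $\mathbb E\operatorname{tr}|tK^{-1}-I|=o(n)$. Therefore $\kappa\,\varepsilon^\top K^{-1}\varepsilon\to\tau^2$ in probability. The interpolant of $f_d$ has squared norm at most $4dF^2=o(1/\kappa)$, so the triangle inequality finishes the proof. ∎

## C. Proof of Proposition 3

We first prove a sampling inequality on one small window. We then show that it fails with very small probability, and finally patch the windows together.

### C.1 A covariance bound without a leading logarithm

**Lemma 5.** Let $\phi_1,\dots,\phi_n$ be independent copies of $\phi\in\mathbb R^J$. Suppose $|\phi|^2\le D\le n$ and $\Sigma=\mathbb E\phi\phi^\top\preceq I$. Suppose also that $\mathbb E\langle v,\phi\rangle^4\le\xi n$ for all unit vectors $v$, where $1/n\le\xi\le1$. Then
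$$\mathbb E\,\lambda_{\max}\Big(\Sigma-\frac1n\sum_i\phi_i\phi_i^\top\Big)_+\le2\sqrt{D/n}+C\xi^{1/10}\log(2J).$$

*Proof.* Append a zero coordinate, so that the positive part can be dropped. Consider the map $A\mapsto\mathbb E[(\phi^\top A\phi)\phi\phi^\top]$ on symmetric matrices. Let $\nu_j$ be its nonzero eigenvalues, with orthonormal eigenvectors $A_j$. Put $X=\sum_jg_j\sqrt{\nu_j}A_j$, with independent standard Gaussians $g_j$.

Apply (F6) to the summand $\phi\phi^\top+I-\Sigma$. A valid Gaussian model is $(1+g_0)I+X$, with $g_0$ a further independent standard Gaussian. This bounds the desired expectation by
$$n^{-1/2}\,\mathbb E\|X\|+C\sqrt{\xi\log(2J)}.$$

Split $X=X_1+X_2$ according to whether $\nu_j\le n\xi^{2/5}$ or not. We have $\mathbb EX_1^2\preceq\mathbb EX^2=\mathbb E|\phi|^2\phi\phi^\top\preceq DI$. By (F5),
$$\mathbb E\|X_1\|\le2\sqrt D+C\sqrt n\,\xi^{1/10}\log^{3/4}(2J).$$

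The random variables $u_j=\phi^\top A_j\phi/\sqrt{\nu_j}$ are orthonormal. For an independent copy $\phi'$, we have $\langle\phi,\phi'\rangle^2=\sum_j\nu_ju_ju_j'$. Hence, almost surely,
$$\sum_j\nu_j^2u_j^2=\mathbb E\big[\langle\phi,\phi'\rangle^4\mid\phi\big]\le\xi n^3.$$
Moreover $\sqrt{\nu_j}A_j=\mathbb E[u_j\phi\phi^\top]$. Since $\Sigma\preceq I$, Cauchy–Schwarz gives $\nu_jA_j^2\preceq\mathbb E[u_j^2\phi\phi^\top]$. Summing over $\nu_j>n\xi^{2/5}$ yields $\mathbb EX_2^2\preceq n\xi^{1/5}I$. The first bound in (F5) completes the proof. ∎

### C.2 One window

On the space $\mathcal G=\mathcal P_{k_-}+\mathcal H$, define
$$[f]^2=\sum_{\ell>k_-,\ \ell\text{ even}}\frac{\|f_\ell\|_2^2}{\lambda_\ell},\qquad\|f\|_*^2=\|f\|_2^2+\kappa[f]^2,\qquad\|f\|_{(n)}^2=\frac1n\sum_if(x_i)^2.$$
A *window* is a cap $W$ of radius $\rho_W=\min(1,d^6/k)$. By (F1) and (F3), $M:=n\mu(W)\le d^{6d}$. In particular, $\log(1+2M)\le d^2$. Define
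$$Z_W=\sup_{f\in\mathcal G,\ \|f\|_*\le1}\Big\{\|f\mathbf 1_W\|_2-\sqrt\kappa\,[f]-d\,\|f\|_{(n)}^2\Big\}\in[0,1].$$
The supremum is attained, because $\mathcal G$ embeds compactly in $C(S)$ and $[\cdot]$ is weakly lower semicontinuous.

**Lemma 6.** $\mathbb EZ_W\to0$.

*Proof.* **Step 1: low degrees.** Equip $\mathcal L=\mathcal G\cap\mathcal P_{k_+}$ with $\|\cdot\|_*$, and let $\phi_x\in\mathcal L$ represent evaluation at $x$. Then $\int\phi_x\phi_x^\top d\mu\preceq I$. By the addition formula and Lemma 1(c),
$$|\phi_x|^2\le D_{k_-}+(t_{k_-}-t_{k_+})/\kappa=o(n).$$

For $g\in\mathcal L$ with $\|g\|_*\le1$, (F4) gives
$$\|g\|_4^4\le9\prod_{i=1}^{k_+-1}\Big(\frac{i+3m/4}{i+m/4}\Big)^2.$$
Each factor is at most $\min(9,1+m/i)$, because $(i+m/4)^2(i+m)-i(i+3m/4)^2=m^3/16$. Use the bound $9$ for $i\le200$, and note that $\prod_{i<k_+}(1+m/i)\le D_{k_+}$. This gives $\|g\|_4^4\le Cd^{-200}D_{k_+}\le d^{-90}n$.

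Choose a net of $W$ with geodesic mesh $e^{-d^2}/k_+$ and at most $\exp(2d^3)$ points. Let $P$ project onto the span of the corresponding vectors $\phi_z$. Bernstein's inequality for trigonometric polynomials, applied on great circles, gives $|\phi_x-P\phi_x|\le e^{-d^2}\sqrt n$ for $x\in W$.

Apply Lemma 5 to $\mathbf 1_W(x)P\phi_x$ with $\xi=d^{-90}$. Removing $P$ costs at most $4Me^{-d^2}$ in expectation. Therefore
$$\mathbb E\sup_{g\in\mathcal L,\ \|g\|_*\le1}\Big\{\|g\mathbf 1_W\|_2^2-\frac1n\sum_{x_i\in W}g(x_i)^2\Big\}\to0.\tag{5}$$

**Step 2: deleting close pairs.** Let $\mathcal N(x)=\{y:|G(x,y)|>\eta^{1/4}\}$. By (4), $\mu(\mathcal N(x))\le\sqrt\eta/n$. Process the sample in order, and delete $x_i$ if it lies in
$$E_i=W\cap\bigcup\big\{\mathcal N(x_j):j<i,\ x_j\in W,\ x_j\text{ not deleted}\big\}.$$
Let $\mathcal I$ index the undeleted points in $W$. Let $\epsilon_1$ be the supremum in (5) with the sum restricted to $\mathcal I$.

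Condition on the set of deleted indices and on the positions of all undeleted points. This determines every $E_i$ and a maximizer $g$ for $\epsilon_1$. Each deleted $x_i$ is then uniform on $E_i$. With $\Sigma_i=\int_{E_i}\phi_x\phi_x^\top d\mu$, it follows from (5) that
$$\mathbb E\epsilon_1\le o(1)+\frac1n\sum_i\mathbb E\Big[\mathbf 1_{x_i\in E_i}\frac{\|\Sigma_i\|}{\mu(E_i)}\Big]=o(1)+\frac1n\sum_i\mathbb E\|\Sigma_i\|.$$
The equality holds because $E_i$ depends only on earlier points.

Now $\Sigma_i\preceq\sum_jY_j$, where $Y_j=\mathbf 1_W(x_j)\int_{\mathcal N(x_j)}\phi_x\phi_x^\top d\mu$. We have $\operatorname{tr}Y_j\le\sqrt\eta$. By symmetry of $G$, we also have $\sum_j\mathbb EY_j\preceq\sqrt\eta\,I$. So (F7) gives $\mathbb E\|\Sigma_i\|\le(2+d^2)\sqrt\eta$, and $\mathbb E\epsilon_1\to0$.

**Step 3: high degrees.** Let $G_0=G\,\mathbf 1_{|G|\le\eta^{1/4}}$. By (4) and the Schur test applied to $G-G_0$, we have $\|G_0\|_{L^2\to L^2}\le2\eta^{3/4}/n$. Let $\Delta$ be the matrix with zero diagonal and entries $\mathbf 1_W(x_i)G_0(x_i,x_j)\mathbf 1_W(x_j)$. On $\mathcal I$, the Gram matrix of $G$ is a principal submatrix of $I+\Delta$.

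We claim that $\|\Delta\|=o_{\mathbb P}(1)$. By (F8), we may replace the column points by independent copies $x_j'$. Filling in the diagonal then changes the norm by at most $\eta^{1/4}$.

Given $x_i$, the squared norm of row $i$ is a sum of independent terms in $[0,\sqrt\eta]$, with mean at most $\eta$. It exceeds $d^2\sqrt\eta$ with probability at most $2e^{-d^2}$. Set all such rows to zero, and call the result $\tilde\Delta$. This changes the matrix with probability at most $2Me^{-d^2}\to0$.

Apply (F7) first to the rows given $(x_j')$, and then to rank-one operators on $L^2$:
$$\begin{aligned}\mathbb E\|\tilde\Delta\|^2&\le2n\,\mathbb E\Big\|\sum_{x_j'\in W}G_0(\cdot,x_j')\otimes G_0(\cdot,x_j')\Big\|+d^4\sqrt\eta\\&\le4n^2\|G_0\|_{L^2\to L^2}^2+2d^2\eta+d^4\sqrt\eta\to0.\end{aligned}$$
This proves the claim.

**Step 4: conclusion.** Let $\|f\|_*\le1$. Write $f=g+h$, with $g\in\mathcal L$ and $h$ containing the degrees above $k_+$. Then $\|g\|_*\le1$ and $\|h\|_2^2\le\lambda_{k_+}[f]^2\le\eta$. By Step 3,
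$$\frac1n\sum_{i\in\mathcal I}h(x_i)^2\le(1+\|\Delta\|)\,\kappa[f]^2.$$
The triangle inequality gives
$$\|f\mathbf 1_W\|_2\le\|f\|_{(n)}+\sqrt\kappa\,[f]+\sqrt\eta+\sqrt{\epsilon_1}+\sqrt{\|\Delta\|}.$$
Since $s-ds^2\le1/(4d)$ for all $s$, we get $Z_W=o_{\mathbb P}(1)$. As $Z_W\le1$, the lemma follows. ∎

### C.3 Concentration from the uncertainty principle

**Lemma 7.** If $k>d^6$ and $\theta=d^2V$, then $\log\mathbb Ee^{\theta Z_W}=o(\theta)$.

*Proof.* Put $s=\lceil\sqrt d\rceil$ and $r=m/(m-2s)\in(1,2]$. For $p=2r$, the multipliers in (F4) are
$$\gamma_\ell=\prod_{i=0}^{2s-1}\frac{\ell+m/2-s+i}{m/2-s+i}\le\Big(1+\frac{2\ell}{m-2s}\Big)^{2s}.$$
They increase with $\ell$. By (3), $\gamma_\ell\lambda_\ell$ decreases along even $\ell\ge2$. Since $\lambda_{k_+}\le\kappa$, every $f$ with $\|f\|_*\le1$ satisfies $\|f\|_{2r}^2\le\gamma:=\gamma_{k_+}$.

We have $k_+^m\le m!\,d^{103}n$ and $(1-2s/m)^{-m}\le Ce^{2s}$. Stirling's formula then gives
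$$\gamma^{m/2s}\le e^{3s}(2/e)^d\,n.\tag{6}$$

Let $f$ attain $Z_W$. Replacing $x_i$ by an independent copy $x_i'$ decreases $Z_W$ by at most $(d/n)f(x_i')^2$. Also $u(1-e^{-u})\le u^r$ for $u\ge0$. Hence (F9) gives, for all $\vartheta>0$,
$$\operatorname{Ent}(e^{\vartheta Z_W})\le n\,(\vartheta d\gamma/n)^r\,\mathbb Ee^{\vartheta Z_W}.$$
Divide by $\vartheta^2\mathbb Ee^{\vartheta Z_W}$ and integrate over $(0,\theta)$. Since $r/(r-1)=m/2s$, we obtain
$$\frac1\theta\log\mathbb Ee^{\theta Z_W}\le\mathbb EZ_W+\frac{d^r}{r-1}\Big(\frac{\gamma^{m/2s}\,\theta}n\Big)^{r-1}.$$
By (6), the expression in parentheses is at most $\exp(-d^{2/3}/2)$. Since $r-1\ge2/\sqrt d$, the last term is at most $d^3\exp(-d^{1/6})$. Now apply Lemma 6. ∎

### C.4 From windows to the sphere

By passing to subsequences, we may treat the following cases separately.

If $k\le d^6$, then $W=S$. Every $f\in\mathcal H$ vanishing on the sample satisfies
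$$\|f\|_2\le\sqrt\kappa\|f\|_{\mathcal H}+Z_S\big(\|f\|_2+\sqrt\kappa\|f\|_{\mathcal H}\big).$$
Lemma 6 then proves the proposition.

Suppose $k>d^6$. We prove the following statement, with $\kappa$ still defined from $n$:

($\ast$) *For any integer $L'\ge(\log n)/V$, a sample of $L'n$ points has $\Lambda\le(1+o_{\mathbb P}(1))\kappa$.*

This proves the proposition when $L=1$. When $L>1$, apply ($\ast$) with $\lfloor n/L\rfloor$ in place of $n$, and with $L'=L$. By (1), this replacement multiplies $\kappa$ by $(1+o(1))L^{1+3/m}$. Any remaining sample points only decrease $\Lambda$.

**All windows are good.** Split the $L'n$ points into $L'$ samples of size $n$, and let $\bar Z_W$ be the average of their variables $Z_W$. Center the windows on a $(\rho_W/2)$-net of $S$ with at most $k^d\le n^d$ points. Put $Z=\max_W\bar Z_W$. By Lemma 7 and independence of the samples,
$$\mathbb EZ\le\frac{d\log n}{L'\theta}+\frac1\theta\log\mathbb Ee^{\theta Z_W}\to0.$$
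For each of these windows, and each $\tilde f\in\mathcal G$ vanishing at all the points,
$$\|\tilde f\mathbf 1_W\|_2\le\sqrt\kappa\,[\tilde f]+Z\|\tilde f\|_*.\tag{7}$$

**A polynomial partition of unity.** Let $u=\lceil k/d^3\rceil$. With $\cos\vartheta=\langle x,z\rangle$, define
$$\chi_z(x)\propto\Big(\frac{\sin u\vartheta}{\sin\vartheta}\Big)^{2d},\qquad\int\chi_z(x)^2\,d\mu(z)=1.$$
This is an even polynomial of degree $q=2d(u-1)\le2k/d^2$. The ratio of sines is at least $2u/\pi$ for $\vartheta\le1/u$, and at most $1/\sin\vartheta$ in absolute value. Using $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$, we get
$$\int_{\operatorname{dist}(x,z)>8/u}\chi_z(x)^2\,d\mu(z)\le\frac{\int_{8/u}^{\pi/2}\sin^{-3d-2}\vartheta\,d\vartheta}{(2u/\pi)^{4d}\int_0^{1/u}\sin^{d-2}\vartheta\,d\vartheta}\le8^{-d}.\tag{8}$$
Each $\operatorname{Cap}(z,8/u)$ lies in one of our windows, which we call $W(z)$.

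For $f\in\mathcal H$, the form $\int\|(\chi_zf)_j\|_2^2\,d\mu(z)$ is rotation invariant. By Schur's lemma it equals $\sum_\ell\pi_{\ell j}\|f_\ell\|_2^2$, where $\pi_{\ell j}\ge0$ and $\sum_j\pi_{\ell j}=1$. The coefficient $\pi_{\ell j}$ vanishes unless $j-\ell$ is even and $|j-\ell|\le q$.

The odd part of $f$ is linear, so its product with $\chi_z$ lies in $\mathcal P_{k_-}$. By (3),
$$\int[\chi_zf]^2\,d\mu(z)\le\sum_{\ell>k_--q,\ \ell\text{ even}}\frac{\|f_\ell\|_2^2}{\lambda_{\ell+q}}\le\Big(1+\frac Cd\Big)\|f\|_{\mathcal H}^2.\tag{9}$$
In particular, $\chi_zf\in\mathcal G$ for almost every $z$.

Let $f$ vanish at all the points. Apply (7) to $\chi_zf$ and $W(z)$, and take the $L^2$ norm in $z$. By (8) and (9),
$$\big(\sqrt{1-8^{-d}}-Z\big)\|f\|_2\le(1+Z)(1+C/d)\sqrt\kappa\,\|f\|_{\mathcal H}.$$
This proves ($\ast$). ∎

## D. Proof of Proposition 4

### D.1 The general lower bound

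Let $g$ be a linear function with $\|g\|_2=1$, and put $v=(g(x_i))_i$. Let $h$ be the even interpolant of $v$ of least norm, and let $K$ be the Gram matrix of $H^{\rm ev}$. Then $g-h$ vanishes on the sample. By parity,
$$\|g-h\|_2\ge1,\qquad\|g-h\|_{\mathcal H}^2=4d+v^\top K^{-1}v.$$
Put $A=(tK^{-1}-I)_+$. Replacing $x_i$ by $-x_i$ preserves $A$ and changes the sign of $v_i$. Since $\mathbb Ev_i^4\le3$, Lemma 3 gives
$$\mathbb E\,v^\top Av=\sum_i\mathbb E\,v_i^2A_{ii}\le\big(3n\,\mathbb E\operatorname{tr}A^2\big)^{1/2}=o(n).$$
As $|v|^2/n\to1$ in probability, we obtain $\kappa\|g-h\|_{\mathcal H}^2\le1+o_{\mathbb P}(1)$. This proves the first claim.

### D.2 A polynomial concentrated on a small cap

Assume (2), so that $k$ exceeds every power of $d$. Put $\epsilon=\delta/20$. Let $j$ be the largest even integer such that $\ell_0:=\sqrt{dj/2}\le(1-4\epsilon)k$. Set $\rho^2=(1+\epsilon)m/(2j)$.

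We have $k/\ell_0\le e^{5\epsilon}$, and $n\le(ek/m)^m$ by (F1). Hence
$$n\rho^m\le2(e/2)^de^{6\epsilon d}=o(\log n).\tag{10}$$

Let $\tilde g(x)\propto\langle x,z\rangle^j$, normalized so that $\|\tilde g\|_2=1$.

**Concentration in space.** Under the probability measure $\tilde g^2\mu$, the variable $\operatorname{dist}(x,z)^2$ has law $\operatorname{Beta}(m/2,j+1/2)$. Its moments are at most those of $\operatorname{Gamma}(m/2)/j$. Chernoff's bound gives
$$\int_{\operatorname{Cap}(z,\rho)^c}\tilde g^2\,d\mu\le e^{-m\epsilon^2/8}.$$

**Concentration in degree.** Put $w_\ell=\|\tilde g_\ell\|_2^2$. For even $\ell$ with $(1+\epsilon)\ell_0\le\ell\le j$, (F1) and (F2) give
$$\frac{w_{\ell+2}}{w_\ell}=\frac{B_{\ell+2}}{B_\ell}\Big(\frac{j-\ell}{j+\ell+d}\Big)^2\le\exp\Big(\frac{2d}\ell-\frac{4\ell}j\Big)\le\exp\Big(-\frac{2d\epsilon}{\ell_0}\Big).$$
Iterating $\lfloor\epsilon\ell_0/2\rfloor$ times yields $\sum_{\ell>(1+2\epsilon)\ell_0}w_\ell\le2e^{-\epsilon^2d}$.

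Let $g_z$ be the truncation of $\tilde g$ to degrees at most $(1+2\epsilon)\ell_0\le(1-2\epsilon)k$. Let $k'\in\{k-2,k-1\}$ be even. By (3), $\lambda_{k'}\ge c\kappa/d$, and $\lambda_\ell\ge e^{\epsilon d}\lambda_{k'}$ for even $2\le\ell\le(1-2\epsilon)k$. Also $\kappa/\lambda_0\le Cd^2/n$. We conclude that
$$\|g_z\|_2\to1,\qquad\int_{\operatorname{Cap}(z,\rho)^c}g_z^2\,d\mu\le Ce^{-\epsilon^2d/8},\qquad\kappa\|g_z\|_{\mathcal H}^2\le Cde^{-\epsilon d}.\tag{11}$$

### D.3 Hiding the polynomial in an empty cap

By (F3) and (10), a maximal packing contains $J\ge(2\rho)^{-m}\ge\sqrt n$ disjoint caps of radius $\rho$. Each is empty with probability $\pi_0\ge e^{-2n\rho^m}=n^{-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $J\pi_0/2$ of the caps are empty with high probability.

For a cap with center $z$, put
$$X_z=\frac{d^4}n\sum_i\omega_i\,g_z(x_i)^2.$$
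Given that this cap is empty, the points are independent and uniform on its complement, with density at most $2$. By Lemma 2 and (11), the conditional mean of $X_z$ is at most $Cd^4e^{-\epsilon^2d/8}$.

Since $\epsilon^2d\ge d^{1/3}/400$, the expected number of empty caps with $X_z>e^{-\epsilon^2d/16}$ is $o(J\pi_0)$. So with high probability, some cap has $X_z\le e^{-\epsilon^2d/16}$.

For that cap, let $h$ be the function given by Lemma 2 for the values $g_z(x_i)$. Then $f=g_z-h$ vanishes on the sample, and
$$\|f\|_2\ge\tfrac12,\qquad\kappa\|f\|_{\mathcal H}^2\le4e^{-\epsilon^2d/16}.$$
Thus $\Lambda/\kappa\ge\frac1{16}e^{\delta^2d/6400}\ge\exp(10^{-4}\delta^2d)$. ∎

## E. Proof of Theorem 1

Let $\tau>0$. Propositions 1 and 2, with the first part of Proposition 4, give
$$T^{(\alpha)}-\tau^2=(1+o_{\mathbb P}(1))(\alpha-1)\tau^2\,\Lambda/\kappa.$$
In case (a), $L=1$. Parts (a), (b) and (c) now follow from Propositions 3 and 4.

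If $\tau=0$, then $\hat f-f_d$ vanishes on the sample, so $R\le\Lambda\|\hat f-f_d\|_{\mathcal H}^2=o_{\mathbb P}(1)\Lambda$. Since $\|f_d\|_{\mathcal H}^2=4dF^2$, Proposition 1 gives
$$T^{(\alpha)}=(1+o_{\mathbb P}(1))\,4(\alpha-1)F^2d\,\Lambda.$$
The noiseless claims follow in the same way.

It remains to bound $U^{(\alpha)}$ for $\tau>0$. Put $\hat\Sigma=(d/n)\sum_ix_ix_i^\top$. The matrix $I-\hat\Sigma$ has trace zero, so its top eigenvalue is at least $|\hat\Sigma_{12}|/d$. By Lyapunov's central limit theorem, this is at least $d^{-2}n^{-1/2}$ with high probability.

Choose a top eigenvector $v$ with $4d|v|^2=\|\hat f\|_{\mathcal H}^2$. By Proposition 2, $|v|^2\ge cn/d$ with high probability. Both functions $\pm\sqrt d\langle v,\cdot\rangle$ lie in the ball. The average of their generalization gaps is
$$v^\top(I-\hat\Sigma)v+F^2+\tau^2-\frac1n\sum_iy_i^2\ \ge\ c\sqrt n/d^3-o_{\mathbb P}(1).$$
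∎

## F. Technical background

**(F1) Dimensions.** We have
$$B_\ell=\frac{(2\ell+d-2)\,\Gamma(\ell+d-2)}{\ell!\,\Gamma(d-1)},\qquad D_\ell=\binom{\ell+m}m+\binom{\ell+m-1}m.$$
It follows that $\ell^m/m!\le D_\ell\le2(\ell+m)^m/m!$ and
$$1+\frac{d-2}{\ell+1}\le\frac{D_{\ell+1}}{D_\ell}\le d+1,\qquad\frac{D_\ell}{B_\ell}\asymp1+\frac\ell d,\qquad\frac{B_{\ell+1}}{B_\ell}\le e^{d/\ell}.$$

**(F2) Gegenbauer coefficients.** Let $Q_\ell$ be the Gegenbauer polynomial for $S$, with $Q_\ell(1)=1$. For integers $j\ge0$ and even $\ell$,
$$\int|\langle x,z\rangle|^j\,Q_\ell(\langle x,z\rangle)\,d\mu(x)=\frac{\Gamma(d/2)\,j!}{2^j\,\Gamma(\frac{j-\ell}2+1)\,\Gamma(\frac{j+\ell+d}2)}.$$

**(F3) Caps.** We have $\mu(\operatorname{Cap}(z,\rho))\le\rho^m$. Indeed, $\operatorname{dist}(x,z)^2$ has law $\operatorname{Beta}(m/2,1/2)$, which stochastically dominates $\operatorname{Beta}(m/2,1)$.

**(F4) Sharp Sobolev inequality** (Beckner, 1993). For $2\le p<\infty$,
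$$\|f\|_p^2\le\sum_\ell\gamma_\ell\|f_\ell\|_2^2,\qquad\gamma_\ell=\prod_{i=0}^{\ell-1}\frac{i+m-m/p}{i+m/p}.$$

**(F5) Gaussian matrices.** Let $X$ be a centered symmetric Gaussian $J\times J$ matrix. Put $\varsigma^2=\|\mathbb EX^2\|$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\mathbb E\|X\|\le\varsigma\sqrt{2\log(2J)},\qquad\mathbb E\|X\|\le2\varsigma+C\sqrt{v\varsigma}\,\log^{3/4}(2J).$$
These are the matrix Khintchine inequality and Theorem 1.2 of Bandeira et al. (2023).

**(F6) Gaussian comparison** (Tropp, 2025, Theorem 2.3). Let $Y$ be a random positive semidefinite $J\times J$ matrix with two moments. Let $X$ be a symmetric Gaussian matrix with $\mathbb EX=\mathbb EY$ and $\operatorname{Var}(\operatorname{tr}AX)\ge\mathbb E(\operatorname{tr}AY)^2$ for all symmetric $A$. For $n$ independent copies of each,
$$\mathbb E\lambda_{\min}\Big(\sum_iY_i\Big)\ge\mathbb E\lambda_{\min}\Big(\sum_iX_i\Big)-\Big(2n\log(2J)\max_{|v|=1}\operatorname{Var}(v^\top Xv)\Big)^{1/2}.$$

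**(F7) Matrix Chernoff bound.** Let $Y$ be a sum of independent positive semidefinite operators $Y_i$, with $\operatorname{tr}Y_i\le a$ and $\sum_i\mathbb P(Y_i\ne0)\le M$. Then
$$\mathbb E\|Y\|\le2\|\mathbb EY\|+a\log(1+2M).$$
This follows from Jensen's inequality and the trace bound (Tropp, 2015, Chapters 3 and 5)
$$\mathbb E\operatorname{tr}(e^{Y/a}-I)\le\operatorname{tr}(e^{2\mathbb EY/a}-I)\le2Me^{2\|\mathbb EY\|/a}.$$
Finite-rank approximation extends it to Hilbert spaces.

**(F8) Decoupling** (de la Peña and Montgomery-Smith, 1995). Let $(x_i)$ be independent, let $(x_i')$ be an independent copy, and let $h_{ij}$ take values in a Banach space. For an absolute constant $C$,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j)\Big\|>s\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j')\Big\|>s\Big).$$

**(F9) Entropy inequality** (Boucheron et al., 2013, Theorem 6.15). Let $Z$ be a bounded function of independent variables. Let $Z_i'$ be its value after resampling the $i$-th variable. For $\vartheta>0$ and $u_i=\vartheta(Z-Z_i')_+$,
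$$\operatorname{Ent}(e^{\vartheta Z})\le\sum_i\mathbb E\big[e^{\vartheta Z}u_i(1-e^{-u_i})\big],$$
where $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.
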